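# On the complexity of union-free generic sets and of the ufg depth for partial orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The union-free generic (ufg) depth ranks partial orders by their centrality in a sample. It is computed by enumerating the ufg sets of the sample, using their connectedness property. We determine, up to small factors in the exponents, how efficient such computations can be. First we prove an abundance property: every ufg set of size $k$ has $2^{\Omega(k/\log k)}$ ufg subsets, and this is sharp up to a factor $\log\log k$ in the exponent. It follows that ufg sets can be enumerated in output-quasi-polynomial time. Output-polynomial time is impossible unless $\mathrm{FPT}=\mathrm{W}[1]$, and recognizing a ufg set is NP-complete. Both statements hold already for orders given by two performance measures. The depth itself is #P-hard, even for total orders. Nevertheless, it has a polynomial-time approximation scheme that avoids the enumeration, and a reduction from the clique problem matches the exponent of this scheme up to a constant factor.

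## 1 Introduction

Blocher et al. (2023) transferred the simplicial depth to samples of partial orders. The role of the simplices is played by the *union-free generic* sets of a closure operator, which comes from the formal context of Blocher et al. (2022). The resulting ufg depth has been used to benchmark classifiers (Blocher et al., 2024) and optimizers (Rodemann and Blocher, 2024), and it has been extended to other data types (Blocher and Schollmeyer, 2024). To speed up its computation, Schollmeyer and Blocher (2023) studied the *connectedness* property, which allows one to build all ufg sets by adding one order at a time. A corrected proof of this property is given in Blocher et al. (2024). Connectedness does not say whether the resulting procedure, or any other one, is efficient.

This paper answers that question. As far as we know, no hardness result, output-sensitive bound or approximation guarantee was known for ufg sets of partial orders. The closest results concern formal contexts that are given as explicit tables. There, ufg sets are the proper premises, and they can be computed from hypergraph transversals (Ryssel et al., 2014). For transversals there is the quasi-polynomial algorithm of Fredman and Khachiyan (1996) and the conditional lower bound of Kobayashi et al. (2026). Babin (2026) showed that the canonical implication basis has no output-polynomial algorithm unless $\mathrm P=\mathrm{NP}$. These results do not settle our problem. For $m$ items the context has $2^{\Theta(m^2)}$ objects, only the sample is given, and the order that certifies a ufg set need not have been observed.

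Section 2 collects the notions we need from order theory and complexity theory. Section 3 recalls ufg sets and the ufg depth. The results are stated and proved in Section 4.

## 2 Preliminaries: Partial orders and computational complexity

Let $\mathcal X$ be a set of $m\ge2$ items. A *pair* is an ordered pair of distinct items. Logarithms are to base 2.

**Definition 1 (Poset, dimension).** We omit the reflexive part of all orders. Thus a **poset** is an irreflexive and transitive relation on $\mathcal X$, and $\mathcal P$ is the set of all posets. A poset has **dimension at most two** if it is the intersection of two total orders. A pair $(a,b)\in p$ is a **cover pair** of $p$ if there is no $c$ with $(a,c),(c,b)\in p$.

We write $\operatorname{th}$ for the transitive hull. A poset is the transitive hull of its cover pairs, and deleting a cover pair leaves a poset. In benchmarking without ties, one performance measure gives a total order, and two measures give a poset of dimension at most two.

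**Remark 1.** Posets of dimension at most two are closed under disjoint unions and under placing one poset entirely below another. They also include every relation $H\subseteq L\times R$ between disjoint sets in which the neighbourhoods of the elements of $L$ are nested. Indeed, there is then an injective real function $f$ on $L\cup R$ such that $H=\{(u,w)\in L\times R\mid f(u)<f(w)\}$. Order the items once by increasing $f$. Order them a second time with $L$ before $R$ and each part sorted by decreasing $f$. The intersection of the two orders is $H$.

The problem Clique asks whether a graph with $v$ vertices has $k$ pairwise adjacent vertices. We use three classical results.

1. Clique is NP-complete (Karp, 1972).
2. If Clique can be solved in time $f(k)v^{O(1)}$ for a computable $f$, then $\mathrm{FPT}=\mathrm W[1]$ (Downey and Fellows, 1995).
3. Counting the perfect matchings of a graph is #P-hard (Valiant, 1979).

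## 3 Generic and union-free sets and their depth

The closure operator of Blocher et al. (2022) is given by $\gamma(\emptyset)=\emptyset$ and, for nonempty $S\subseteq\mathcal P$,
$$\gamma(S)=\Big\{q\in\mathcal P\ \Big|\ \bigcap S\subseteq q\subseteq\bigcup S\Big\}.$$

**Definition 2 (Ufg set).** A set $S\subseteq\mathcal P$ is a **ufg set** if

- (C1) $S\subsetneq\gamma(S)$, and
- (C2) $\gamma(S)$ is not a union of closures of proper subsets of $S$.

Two posets *agree* on a pair if both contain it or both miss it. So $q\in\gamma(S)$ means that on every pair some member of $S$ agrees with $q$.

**Definition 3 (Distinguishing pair, witness).** Let $q\in\gamma(S)$. A pair **distinguishes** $p\in S$ with respect to $q$ if $p$ is the only member of $S$ that agrees with $q$ on it. We call $q$ a **witness** of $S$ if every member has a distinguishing pair.

Note that a pair distinguishes at most one member.

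**Definition 4 (Ufg depth; Blocher et al., 2023, 2024).** Let $\nu$ be the empirical measure of a sample $(p_1,\dots,p_n)$ of posets. Put
$$W=\sum_{S\text{ ufg}}\ \prod_{p\in S}\nu(p),\qquad W(q)=\sum_{S\text{ ufg},\ q\in\gamma(S)}\ \prod_{p\in S}\nu(p).$$
The **ufg depth** of $q\in\mathcal P$ is $D(q)=W(q)/W$. It is $0$ if $W=0$.

The *ufg sets of the sample* are those whose members have all been observed.

## 4 The abundance property and the complexity of the ufg depth

### 4.1 Statement of the main theorems

Connectedness gives a chain of $k-1$ ufg subsets inside a ufg set of size $k$. The smallest possible number of ufg subsets is in fact nearly, but not quite, exponential.

**Theorem 1 (Abundance of ufg sets).**

(a) Every ufg set of size $k$ has at least $2^t-t-1$ ufg subsets, where $t=\lceil k/(\log k+2)\rceil$.

(b) For infinitely many $k$ there is a ufg set of size $k$ with only $2^{O(k\log\log k/\log k)}$ ufg subsets.

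Next, consider a sample of $n$ posets on $m$ items that has $K$ ufg sets. Put $N=n+m+K$. An enumeration algorithm is *output-polynomial* if it runs in time $N^{O(1)}$.

**Theorem 2 (Recognition and enumeration).**

(a) The ufg sets of a sample can be listed in time $N^{O(\log N\log\log N)}$.

(b) Deciding whether a set of posets is a ufg set is NP-complete. Unless $\mathrm{FPT}=\mathrm W[1]$, there is no output-polynomial enumeration algorithm. Both statements hold for posets of dimension at most two.

(c) An enumeration algorithm with running time $N^{o(\log N)}$ would solve Clique with $k=\lceil\log v\rceil$ in time $v^{o(\log v)}$.

(d) For total orders, recognition takes polynomial time and enumeration takes output-polynomial time.

For $0<\varepsilon<1$, let $\kappa=\kappa(\varepsilon)$ be the least integer with $\kappa!\ge10/\varepsilon$. As $\varepsilon\to0$,
$$\kappa=\Theta\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big).$$

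**Theorem 3 (Computation of the depth).**

(a) The depth $D(q)$ can be approximated with additive error $\varepsilon$ in deterministic time $(n+m)^{O(\kappa)}$. Moreover, a randomized algorithm with
$$O(n^2m^2)+m^{2\kappa}(m/\varepsilon)^{O(1)}$$
operations returns a function $\hat D$ that satisfies $\max_{q\in\mathcal P}|\hat D(q)-D(q)|\le\varepsilon$ with probability at least $2/3$. Evaluating $\hat D$ takes time $(m/\varepsilon)^{O(1)}$. For samples of total orders, the factor $m^{2\kappa}$ can be omitted.

(b) Let $f$ be computable. An additive $\varepsilon$-approximation in time $f(\varepsilon)(n+m)^{O(1)}$ implies $\mathrm{FPT}=\mathrm W[1]$, even if all posets have dimension at most two. For arbitrary posets, time $f(\varepsilon)(n+m)^{o(\kappa)}$ would solve Clique in time $f'(k)v^{o(k)}$ for some computable $f'$. Randomized approximations give the corresponding randomized algorithms for Clique.

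(c) Computing $D(q)$ exactly is #P-hard, even if $q$ and all observations are total orders.

(d) The whole function $D$ can be computed exactly with $m^{O(m^2)}\,n$ arithmetic operations.

**Remark 2.** No method that lists the ufg sets can achieve Theorem 3(d). Let $4$ divide $m$ and split the items into two halves. Mark $k=m^2/8$ of the $2k$ pairs that lead from the first half to the second. Observe all $k2^k$ sets of such pairs that contain exactly one marked pair. Any choice of one observation per marked pair is a ufg set, with its union as a witness (see Lemma 1). This gives $2^{m^4/64}$ ufg sets, whereas Theorem 3(d) needs $2^{O(m^2\log m)}$ operations.

**Remark 3.** We do not close the doubly logarithmic gaps in Theorem 1 and between Theorem 2(a) and (c).

### 4.2 Preparatory definitions and lemmas

The first lemma restates Lemmas 1 and 2 of Schollmeyer and Blocher (2023).

**Lemma 1.** A set $S$ is a ufg set if and only if $|S|\ge2$ and $S$ has a witness. In particular, if $|S|\ge2$ and $S$ is inclusion-minimal with $q\in\gamma(S)$, then $S$ is a ufg set with witness $q$.

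*Proof.* Condition (C1) fails for $|S|\le1$, so let $|S|\ge2$. Since $\gamma$ is isotone, (C2) says that some $q\in\gamma(S)$ lies outside $\bigcup_{p\in S}\gamma(S\setminus\{p\})$. This union contains $S$, so (C2) implies (C1). Finally, a poset $q\in\gamma(S)$ lies outside $\gamma(S\setminus\{p\})$ exactly when some pair distinguishes $p$. ∎

**Lemma 2.** Suppose that every member of $S$ misses a pair that all other members contain. Then every subset of $S$ with at least two elements is a ufg set. Every ufg set of total orders satisfies this hypothesis.

*Proof.* The intersection of such a subset is a witness of it. For total orders, if only $p$ contains $(a,b)$, then only $p$ misses $(b,a)$. So a distinguishing pair of either kind yields a pair as required. ∎

Part (b) of the next lemma is the connectedness property. For part (a), compare also Blocher et al. (2024). We include short proofs for completeness.

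**Lemma 3.**

(a) Two posets form a ufg set if and only if they disagree on at least two pairs. Every two-element subset of a ufg set is a ufg set.

(b) Every ufg set $S$ with $|S|\ge3$ has a ufg subset of size $|S|-1$.

*Proof.* (a) Two members of a ufg set disagree on both of their distinguishing pairs. Conversely, let $p$ and $p'$ disagree on at least two pairs. If neither contains the other, Lemma 2 applies. If $p\subset p'$, some cover pair $e$ of $p'$ is not in $p$. Then $p'\setminus\{e\}$ lies strictly between $p$ and $p'$, so it is a witness.

(b) Let $q$ be an inclusion-minimal witness. If $q=\bigcap S$, Lemma 2 applies. Otherwise, choose a cover pair $e$ of $q$ outside $\bigcap S$. The poset $q'=q\setminus\{e\}$ lies in $\gamma(S)$ and is not a witness. Hence $q'\in\gamma(S\setminus\{p\})$ for some $p$. The pair that distinguished $p$ must have been $e$. All other members therefore keep their distinguishing pairs, and $q'$ is a witness of $S\setminus\{p\}$. ∎

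**Lemma 4.** Every ufg set $S$ of size $k$ has a witness $\operatorname{th}(I\cup C)$, where $I=\bigcap S$ and $C$ consists of at most $k$ pairs outside $I$. Consequently, one can test whether a set of $k$ posets is a ufg set in time $m^{2k}(km)^{O(1)}$.

*Proof.* Take a witness $q$ and choose one distinguishing pair for each member. Let $C$ consist of the chosen pairs that lie in $q$. Each of them lies in only one member, so it is not in $I$. We have $I\subseteq\operatorname{th}(I\cup C)\subseteq q$. Thus the hull is a poset in $\gamma(S)$ that agrees with $q$ on all chosen pairs, and so it is a witness. For the test, try all sets $C$. ∎

All our reductions from Clique use the following problem.

**Definition 5 (Selection instance).** A **selection instance** consists of disjoint nonempty finite sets $L$ and $R$, each partitioned into nonempty *cells*, and relations $H_1,\dots,H_g\subseteq L\times R$ with $g\ge1$. The elements of $H=\bigcap_iH_i$ are called *conflicts*. A **solution** selects one element from every cell so that no two selected elements form a conflict.

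We turn such an instance into a set $S$ of posets. The items are the elements of $L\cup R$, a copy $u^-$ of each $u\in L$, a copy $w^+$ of each $w\in R$, and new items $c_i,d_i$ for $0\le i\le g$. For every cell $A\subseteq L$, every cell $B\subseteq R$ and every $1\le i\le g$, put
$$
\begin{aligned}
p_A&=(L\times R)\cup(A^-\times R)\cup\{(u^-,u)\mid u\in A\},\\
p_B&=(L\times R)\cup(L\times B^+)\cup\{(w,w^+)\mid w\in B\},\\
h_0&=(L\times R)\cup(L^-\times R)\cup(L\times R^+)\cup\{(c_0,d_0)\},\\
h_i&=H_i\cup\{(c_i,d_i)\}.
\end{aligned}
$$
These relations are distinct posets, and $S$ is the set of all of them.

**Lemma 5.** The set $S$ is a ufg set if and only if the instance has a solution. If every $H_i$ has nested neighbourhoods, then all members of $S$ have dimension at most two.

*Proof.* We have $|S|\ge4$ and $\bigcap S=H$. No member contains a pair from $L^-\times R^+$.

Let $q$ be a witness, and let the pair $e$ distinguish $p_A$. Suppose that $e\notin p_A$. Then $e\notin L\times R$, and $e$ lies in all other members. This is impossible, because a pair outside $L\times R$ lies in at most two members. So $e\in p_A\cap q$ and $e\notin h_0$. Hence $q$ contains $(u^-,u)$ for some $u\in A$.

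In the same way, $q$ contains $(w,w^+)$ for some $w$ in each cell $B$. Select these elements. A conflict $(u,w)\in H\subseteq q$ between them would give $(u^-,w^+)\in q$ by transitivity. This contradicts $q\subseteq\bigcup S$.

Conversely, take a solution. Add to $H$ all pairs $(c_i,d_i)$, and the pairs $(u^-,u)$ and $(w,w^+)$ of the selected elements. The resulting relation is acyclic. It has no path of three steps, because there is no conflict. Its paths of two steps give pairs in $L^-\times R$ or $L\times R^+$, and these lie in $h_0$. So its transitive hull lies in $\gamma(S)$. The added pairs distinguish all members.

The claim on the dimension follows from Remark 1. Apart from isolated items, $p_A$ and $p_B$ arise by placing a disjoint union of chains below or above an antichain. Each of $h_0,\dots,h_g$ is a disjoint union of chains and one relation with nested neighbourhoods. ∎

The second construction in the next lemma is a variant of the known reduction to grid tiling with inequalities (see Cygan et al., 2015, Chapter 14).

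**Lemma 6.** Let $G$ be a graph on $\{1,\dots,v\}$ with at least one edge, and let $2\le k\le v$. In polynomial time one can construct each of the following sets so that it is a ufg set if and only if $G$ has a clique of size $k$:

(a) a set of $2k+2$ posets;

(b) a set of $O(k^4)$ posets of dimension at most two.

*Proof.* (a) Let the cells $A_1,\dots,A_k$ and $B_1,\dots,B_k$ be copies of the vertex set, and let $g=1$. Declare $x\in A_i$ and $y\in B_j$ a conflict if $i=j$ and $x\ne y$, or if $i\ne j$ and $xy$ is not an edge. The solutions correspond to the ordered cliques of size $k$. Now apply Lemma 5.

(b) Read the indices $i,j$ modulo $k$. The cell $A_{ij}\subseteq L$ is a copy of $\{(x,x)\mid 1\le x\le v\}$ if $i=j$. Otherwise it is a copy of $\{(x,y)\mid xy\text{ is an edge}\}$. The cells $B_{ij},B'_{ij}\subseteq R$ are copies of the vertex set. Denote the selected elements by $(x_{ij},y_{ij})$, $z_{ij}$ and $z'_{ij}$. We require
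$$x_{ij}\le z_{ij}\le x_{i,j+1},\qquad y_{ij}\le z'_{ij}\le y_{i+1,j}.$$

These inequalities form cycles. They can therefore be satisfied exactly when $x_{ij}=x_i$ depends only on $i$ and $y_{ij}=y_j$ depends only on $j$. The diagonal cells then give $x_i=y_i$, and the other cells say that $x_1,\dots,x_k$ is a clique.

Between a cell $A\subseteq L$ and a cell $B\subseteq R$ there is at most one inequality. Obtain $H_{A,B}$ from $L\times R$ by deleting the elements of $A\times B$ that satisfy it. If there is no inequality, delete all of $A\times B$. Each of these $2k^4$ relations has nested neighbourhoods. Their intersection consists exactly of the violations of the inequalities. Lemma 5 completes the proof. ∎

### 4.3 Proofs of the main theorems

**Proof of Theorem 1(a).** The claim is trivial for $t=1$, so let $t\ge2$. Let $S$ be a ufg set of size $k$, with a witness $q=\operatorname{th}(I\cup C)$ as in Lemma 4. We shrink $q$ to $I$ in about $\log k$ steps, such that the pairs removed in one step can be put back independently for different members. Splitting an acyclic graph into dyadic scales is familiar from Erdős et al. (1975) and Valiant (1977).

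For $(a,b)\in q$, let $\lambda(a,b)$ be the largest number of pairs from $C$ on a path from $a$ to $b$ in $I\cup C$. Since $q$ is acyclic, $\lambda\le k$. Concatenating paths gives
$$\lambda(a,c)\ge\lambda(a,b)+\lambda(b,c)\qquad\text{for }(a,b),(b,c)\in q.\tag{1}$$
Put $J=\lfloor\log k\rfloor+1$ and
$$q_j=I\cup\{e\in q\mid\lambda(e)\ge2^j\},\qquad 0\le j\le J.$$
By (1) and the transitivity of $I$, every $q_j$ is a poset. Moreover, $q=q_0\supseteq\dots\supseteq q_J=I$, so all $q_j$ lie in $\gamma(S)$.

Let $\tau_j$ be the smallest size of a set $A\subseteq S$ with $q_j\in\gamma(A)$. Since $q$ is a witness, $\tau_0=k$. Hence
$$k=\tau_J+\sum_{j=0}^{J-1}(\tau_j-\tau_{j+1}),$$
and one of these $J+1$ integers is at least $t$.

**Case i): $\tau_J\ge t$.** Choose $A\subseteq S$ of size $\tau_J$ with $I\in\gamma(A)$. By Lemma 1, $I$ is a witness of $A$. No pair of $I$ can distinguish a member, because all members contain $I$. So $A$ satisfies the hypothesis of Lemma 2 and has at least $2^t-t-1$ ufg subsets.

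**Case ii): $\tau_j-\tau_{j+1}\ge t$ for some $j$.** Choose $A\subseteq S$ of size $\tau_{j+1}$ with $q_{j+1}\in\gamma(A)$. Let $B\subseteq S\setminus A$ be inclusion-minimal with $q_j\subseteq\bigcup(A\cup B)$. Since $\bigcap A\subseteq q_{j+1}\subseteq q_j$, we get $q_j\in\gamma(A\cup B)$. Thus $|B|\ge t$. By minimality, every $p\in B$ contains a pair $e_p\in q_j$ that lies in no other member of $A\cup B$.

For $B'\subseteq B$ with $|B'|\ge2$, consider
$$r=q_{j+1}\cup\bigcup_{p\in B'}(p\cap q_j).\tag{2}$$
We show that $r$ is transitive. Every term of the union (2) is a poset that contains $I$. Let $(a,b),(b,c)\in r$.

- If one of the two pairs lies in $I$, then both lie in a common term, and so does $(a,c)$.
- Otherwise both satisfy $\lambda\ge2^j$, and (1) gives $(a,c)\in q_{j+1}$.

As $r\subseteq q$, it is a poset. By construction, $r\in\gamma(A\cup B')$.

Choose an inclusion-minimal $S'\subseteq A\cup B'$ with $r\in\gamma(S')$. Since $e_p\in r$ for all $p\in B'$, we have $S'\cap B=B'$. By Lemma 1, $S'$ is a ufg set. Different sets $B'$ give different sets $S'$, and there are at least $2^t-t-1$ of them. ∎

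**Proof of Theorem 1(b).** Let $s=2^d$ with $d\ge2$. We use $2s$ items and the total order
$$a_0\prec b_0\prec a_1\prec b_1\prec\dots\prec a_{s-1}\prec b_{s-1}.$$
A *$j$-block* is an interval $\{i2^j,\dots,(i+1)2^j-1\}\subseteq\{0,\dots,s-1\}$. For $x\le y$, let $\operatorname{lev}(x,y)$ be the least $j$ such that $x$ and $y$ lie in a common $j$-block. Call $(x,j)$ an *index* if $j=0$, or if $1\le j\le d$ and $x$ lies in the left half of its $j$-block. There are $k=s(d+2)/2$ indices.

For an index $(x,j)$, let $p_{x,j}$ consist of all pairs $(u,w)$ with $u\prec w$ that satisfy at least one of the following conditions:

1. $u=b_y$ for some $y<x$;
2. $w=a_y$ for some $y>x$;
3. $(u,w)=(a_x,b_y)$ with $\operatorname{lev}(x,y)=j$.

This relation is transitive. Indeed, let $(u,w),(w,w')\in p_{x,j}$. If the first pair satisfies condition 1 or the second satisfies condition 2, then $(u,w')\in p_{x,j}$. Otherwise, the first pair forces $a_x\prec w$ and the second forces $w\preceq a_x$, which is impossible.

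The next table shows which members contain the pairs of $\prec$.

| pair | contained in $p_{x,j}$ |
|---|---|
| $(b_y,a_z)$ with $y<z$ | always |
| $(a_y,a_z)$ with $y<z$ | iff $x<z$ |
| $(b_y,b_z)$ with $y<z$ | iff $x>y$ |
| $(a_y,b_z)$ with $y\le z$ | iff $(x,j)=(y,\operatorname{lev}(y,z))$ |

So the set $S$ of all $p_{x,j}$ is a ufg set of size $k$ with witness $\prec$.

Let $T\subseteq S$ be a ufg set with witness $q$, and identify members with their indices. Put
$$T_q=\{(x,\operatorname{lev}(x,y))\mid(a_x,b_y)\in q\}.$$
Since $q\subseteq\bigcup T$, we have $T_q\subseteq T$. We claim that $|T\setminus T_q|\le2$, and we may assume $|T|\ge3$. A pair from the second or third row can distinguish only the unique member with smallest $x$ or the unique member with largest $x$. Every other member is distinguished by a pair from the last row. That pair must lie in this member and in $q$, so the member belongs to $T_q$. This proves the claim.

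It remains to count the sets $T_q$. Let $h(x)$ be the least $j$ with $(x,j)\in T_q$, or $\infty$ if there is none. There are at most $(d+2)^s$ functions $h$. Fix one. It determines whether $(x,j)\in T_q$ whenever $j\le h(x)$.

Now let $(x,j)$ be an index with $j>h(x)$. Suppose that the right half of the $j$-block of $x$ contains some $y$ with $h(y)<j$. Then $q$ contains pairs $(a_x,b_{x'})$ and $(a_y,b_{y'})$, with $x'$ in the left half and $y'$ in the right half. It also contains $(b_{x'},a_y)\in\bigcap T$. Transitivity gives $(a_x,b_{y'})\in q$, so $(x,j)\in T_q$.

Call a $j$-block *open* if its left half contains an element with $h<j$ and its right half does not. We have shown that $h$ determines the membership of $(x,j)$ unless $x$ lies in the left half of an open $j$-block.

The right halves of distinct open blocks are disjoint. Otherwise, an open $j'$-block would lie inside the right half of an open $j$-block with $j'<j$. This is impossible, because the smaller block contains an element with $h<j'$. So the right halves have total size at most $s$, and the same holds for the sum of the sizes of the left halves. At most $s$ indices therefore remain undetermined.

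Altogether, the number of ufg subsets is at most
$$(k+1)^2(d+2)^s2^s=2^{O(k\log\log k/\log k)}.\qquad∎$$

**Proof of Theorem 2.** (a) List the two-element ufg sets of the sample. Having listed all ufg sets of some size, add each observation to each of them. Test the resulting sets by Lemma 4 and remove duplicates. Stop when a size yields no set. By Lemma 3(b), this finds all ufg sets, and it uses at most $n^2+Kn$ tests.

Let $k$ be the size of any ufg set of the sample. Since $2^t-t-1\ge2^{t-2}$ for $t\ge2$, Theorem 1(a) gives
$$\frac{k}{\log k+2}\le\log N+2.$$
Hence $k=O(\log N\log\log N)$. Every tested set has two elements, or one element more than some ufg set. The bound now follows from Lemma 4.

(b) A witness can be checked in polynomial time, so recognition is in NP. It is NP-hard by Lemma 6(b). Now use the set from Lemma 6(b) as a sample. It has $K\le2^{O(k^4)}$ ufg sets, and their list shows whether the whole sample is a ufg set. An output-polynomial algorithm would thus solve Clique in time $2^{O(k^4)}v^{O(1)}$.

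(c) Use the set from Lemma 6(a) with $k=\lceil\log v\rceil$. Then $K\le2^{2k+2}$, so $N=v^{\Theta(1)}$.

(d) Lemma 2 characterizes the ufg sets of total orders by a condition that can be checked in polynomial time. Use this test in the algorithm of (a). ∎

**Proof of Theorem 3(a).** With $O(n^2m^2)$ operations, list all $(i,i')$ such that $p_i$ and $p_{i'}$ disagree on at least two pairs. If the list is empty, then $D\equiv0$ by Lemma 3(a). Otherwise, let its length be $\rho n^2$.

Draw $(P_1,P_2)=(p_i,p_{i'})$ using a uniform element of the list. Draw $P_3,P_4,\dots$ independently from $\nu$. For $k\ge2$, let $\alpha_k$ be the probability that $\{P_1,\dots,P_k\}$ is a ufg set of size $k$. Let $\alpha_k(q)$ be the probability that, in addition, its closure contains $q$.

By Lemma 3(a), every ordering of a ufg set begins with two posets that disagree on at least two pairs. So a given ufg set $S$ of size $k$ appears with probability $k!\rho^{-1}\prod_{p\in S}\nu(p)$. Therefore
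$$D(q)=\frac{\sum_{k\ge2}\alpha_k(q)/k!}{\sum_{k\ge2}\alpha_k/k!},\qquad\alpha_2=1.\tag{3}$$

Write the fraction in (3) as $Y/Z$. Suppose that $\hat Y$ and $\hat Z\ge1/2$ approximate $Y$ and $Z$ with error at most $\varepsilon/5$. Since $Y\le Z$,
$$\Big|\frac{\hat Y}{\hat Z}-\frac YZ\Big|\le\frac{|\hat Y-Y|+|\hat Z-Z|}{\hat Z}\le\varepsilon.\tag{4}$$
The terms with $k>\kappa$ contribute at most $\sum_{k>\kappa}1/k!\le1/\kappa!\le\varepsilon/10$ to each sum. The other terms can be computed exactly by testing all sets of at most $\kappa$ observations with Lemma 4. This gives the deterministic algorithm.

For the randomized algorithm, draw $s$ independent copies of $(P_1,\dots,P_\kappa)$. Test all their initial segments and store those that are ufg sets. For $k\le\kappa$, replace $\alpha_k$ and $\alpha_k(q)$ by the relative frequencies. By Hoeffding's inequality, a given frequency has error larger than $\varepsilon/10$ with probability at most $2\exp(-s\varepsilon^2/50)$.

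There are at most $\kappa(2^{m^2}+1)$ frequencies. Thus, for some $s=O(\varepsilon^{-2}(m^2+\log\kappa))$, all of them have error at most $\varepsilon/10$ with probability at least $2/3$. Since $\sum_{k\ge2}1/k!<1$ and the frequency for $\alpha_2$ equals $1$, inequality (4) applies to all $q$ at once. The running times follow from Lemma 4 and Theorem 2(d). ∎

**Proof of Theorem 3(b).** Let $S$ be a set of $z\ge3$ posets, and put $\varepsilon=z^{-z-2}/3$. We decide for every $T\subseteq S$, in order of increasing size, whether $T$ is a ufg set. Sets with at most two elements are handled directly by Lemma 3(a).

Let $|T|=j\ge3$. Take the members of $T$ as the sample and fix $p\in T$. The proper subsets of $T$ are already classified. So we can compute their contributions $Z$ to $W$ and $Y$ to $W(p)$.

If $T$ is a ufg set, then $p\notin\gamma(T\setminus\{p\})$ by (C2). Any two other members then form a ufg set whose closure misses $p$, so $Z-Y\ge j^{-2}$. If this inequality fails, we therefore reject $T$.

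Otherwise, put $\omega=j^{-j}$. Then $D(p)=(Y+\omega)/(Z+\omega)$ if $T$ is a ufg set, and $D(p)=Y/Z$ if it is not. Since $Z+\omega\le\sum_{i\ge2}\binom ji j^{-i}<1$, these two values differ by
$$\frac{\omega(Z-Y)}{Z(Z+\omega)}\ge j^{-j-2}\ge3\varepsilon.$$
One $\varepsilon$-approximation decides between them.

So $S$ is classified with at most $2^z$ approximations and $2^{O(z)}m^{O(1)}$ further steps. Here $\kappa(\varepsilon)=\Theta(z)$. Lemma 6(b) gives the first claim, and Lemma 6(a) gives the second. If the approximation succeeds with probability $2/3$, use the median of $O(z)$ independent runs for each $T$. ∎

**Proof of Theorem 3(c).** We count perfect matchings by interpolation. Let $G$ be a graph on $V=\{1,\dots,v\}$, with $v\ge4$ even and with edge set $E\ne\emptyset$. Take items $a_i,b_i$ for $i\in V$. For $U\subseteq V$, let $\ell_U$ be the total order that lists the blocks $\{a_i,b_i\}$ by increasing $i$ and puts $b_i$ before $a_i$ exactly when $i\in U$.

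Observe $\ell_e$ once for every $e\in E$, and observe $\ell_\emptyset$ exactly $t\ge1$ times. With $x=1/(|E|+t)$, we have $\nu(\ell_e)=x$ and $\nu(\ell_\emptyset)=1-|E|x$. Thus $W$ and $W(\ell_V)$ are polynomials in $x$ of degree at most $\Delta=|E|+1$.

Any two distinct total orders form a ufg set, so $W=|E|x+O(x^2)$.

A set of observations has $\ell_V$ in its closure exactly when its edges cover $V$. This needs at least $v/2$ edges, with equality exactly for perfect matchings. The orders of a perfect matching form a ufg set with witness $\ell_V$. Their closure already contains $\ell_\emptyset$, so adding $\ell_\emptyset$ violates (C2). If $\mu$ denotes the number of perfect matchings, we obtain
$$W(\ell_V)=\mu x^{v/2}+O(x^{v/2+1}).$$

Compute $D(\ell_V)$ for $t=1,\dots,2\Delta+1$. By linear algebra, find polynomials $F$ and $Q$ of degree at most $\Delta$, not both zero, with $F(x)=D(\ell_V)\,Q(x)$ at the corresponding points $x$. The polynomial $FW-QW(\ell_V)$ has degree at most $2\Delta$ and has $2\Delta+1$ zeros, so it vanishes. Hence $Q\ne0$ and $F/Q=W(\ell_V)/W$. We can now read off
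$$\mu=|E|\lim_{x\to0}x^{1-v/2}\,\frac{F(x)}{Q(x)}$$
in polynomial time. ∎

**Proof of Theorem 3(d).** Different members of a ufg set have different distinguishing pairs. So it suffices to consider sizes $2\le k\le m^2$. Draw $P_1,\dots,P_k$ independently from $\nu$. The contribution of size $k$ to $W$ is $1/k!$ times the probability of the following event:

> There is an $r\in\mathcal P$ such that on every pair some $P_i$ agrees with $r$, and every index $i$ is the only such index for some pair.

This event forces the $P_i$ to be distinct. For $W(q)$, we add the condition that on every pair some $P_i$ agrees with $q$.

The *column* of a pair $e$ is the vector in $\{0,1\}^k$ that records which $P_i$ contain $e$. Call a vector *special* if it has at most one entry $0$ or at most one entry $1$. The *signature* of $(P_1,\dots,P_k)$ is the partial map that assigns to each pair its column whenever this column is special.

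A column that is not special contains both values at least twice. It therefore imposes no condition on $r$ or $q$, and it distinguishes no index. Consequently, the events above depend only on the signature. For a given signature they can be decided for all $q$ in time $2^{O(m^2)}$.

There are at most $(2k+3)^{m^2}=m^{O(m^2)}$ partial maps $\psi$ from pairs to special vectors. Let $\pi(\psi)$ be the probability that the columns coincide with $\psi$ on its domain. This event is a separate condition on each $P_i$. So $\pi(\psi)$ is a product of $k$ relative frequencies, and it can be computed with $m^{O(1)}n$ operations. By inclusion and exclusion,
$$\Pr(\text{signature}=\varphi)=\sum_{\psi\text{ extends }\varphi}(-1)^{|\operatorname{dom}\psi|-|\operatorname{dom}\varphi|}\,\pi(\psi).$$
Summing over the relevant signatures and over $k$ gives $W$ and all $W(q)$ with $m^{O(m^2)}n$ operations. ∎
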